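# Optimal Probing for Online Distributed Zeroth-Order Optimization With Mutually Interfering Adverse Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Lu studied online distributed zeroth-order optimization with non-zero-mean noises that are independent of the receiving agent's own perturbation. We determine how much $n$ agents can gain by averaging when the noises may react to the *other* agents' perturbations. For every interference digraph, under two models of dependence, we find the exact asymptotic minimax error of estimating the global gradient in $\mathbb R^m$ from $m$ noisy difference quotients per agent and round.

Suppose, for example, that the noise levels are equal and each noise is a function of a common seed and all other agents' probes. Then probing the coordinates in a fixed order gives no gain over a single agent. A private random order divides the mean squared error by $nm/(n+m-1)$, and no probe matrices of norm at most one do better. If only statistical independence is assumed, the order gives no gain.

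The same quantities govern the high-probability dynamic regret. A distributed algorithm that does not know the interference digraph matches our lower bound up to absolute constants. This holds for long horizons, known path-length budgets $o(T/\ln^2T)$, and smooth convex objectives on a ball whose gradients vanish at the minimizers.

## I. Introduction

In online distributed optimization, a network of agents tracks the minimizer of a changing average of local objectives. When only noisy function values are available, each agent estimates its gradient by perturbing its decision at random. The randomization also removes the mean of the noise, provided that the noise is independent of the perturbation. This idea goes back to Granichin [2]. It has been combined with the kernel estimator of Polyak and Tsybakov [3] in centralized [4] and distributed [5] problems.

Qin and Lu [1] brought the idea to dynamic regret over time-varying digraphs. Their agents measure one difference quotient along each coordinate, and the noise is attributed to external interference. Their Corollary 1 gives a high-probability bound of order at least $T^{1/2+a}\sqrt{1+\Xi_T}$, where $a>0$ and $\Xi_T$ is the path length of the minimizers. It does not track the number of agents.

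With independent samples, $n$ agents can achieve a linear speedup [6]. The assumption in [1], however, only separates an agent's noise from that agent's own perturbation. It allows one agent's probing to disturb another's measurements. We ask what speedup survives, and whether the probing scheme of [1] is the right one. The answers are as follows.

1. If each noise is a function of a common seed and other agents' probes, privately shuffling the measurements in groups of $k$ divides the worst-case excess variance by exactly $k$. No scheme that mixes directions within these groups does better, even an adaptive and centralized one.
2. If the noises only satisfy the corresponding statistical independence relations, no choice of directions helps. For equal noise levels on a vertex-transitive graph, the speedup is the Lovász number.
3. In the regime of Corollary 1 below, these variances determine the minimax high-probability dynamic regret up to absolute constants.

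The closest work on interference is in causal inference [7]. There, a variance bound in terms of the largest eigenvalue of a conflict graph is known [8], and minimax theories have been developed [9], [10]. Treatments in these works are binary and outcomes are scalar, so there is no direction to choose. The effect in item 1 begins at $m=2$.

Our lower bound uses a Gaussian tensor that extends the parity strategy of hat guessing games [11] from signs to orthogonal matrices. It also uses a rounding step inspired by dithered quantization [12]. The two noise models parallel the local and no-signalling strategies of [13]. The regret upper bound combines our variance estimate with established tools: projected gradient descent [14], adaptive step sizes [15], batched gossip [16], and the use of vanishing gradients in [17].

***Notations.*** The Euclidean unit ball is $\mathbb B$, the all-ones vector is $\mathbf 1$, and $e_l$ is the $l$-th basis vector. The projection onto $\Omega$ is $\Pi_\Omega$. The map $\operatorname{clip}_\alpha$ truncates each entry to $[-\alpha,\alpha]$. We write KL for relative entropy. The clique number and Lovász number of a graph $H$ are $\omega(H)$ and $\vartheta(H)$.

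## II. Problem formulation

### A. Graph theory

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a time-varying digraph with weight matrices $A(t)=(a_{ij}(t))$.

**Assumption 1.** Each $A(t)$ is doubly stochastic. There are $\mathcal C\ge1$ and $\lambda\in(0,1)$ such that $|[A(t)\cdots A(s)]_{ij}-1/n|\le\mathcal C\lambda^{t-s}$ for $t\ge s$.

This is the consequence of uniform strong connectivity used in [1, Lemma 1].

A second digraph describes interference. Let $\mathcal I_i\subseteq\mathcal V\setminus\{i\}$ be the agents whose probes may affect the noise of agent $i$. Let $H$ be the undirected graph of *mutual* interference, in which $i,j$ are adjacent if $i\in\mathcal I_j$ and $j\in\mathcal I_i$.

Fix noise levels $\sigma_i>0$, and put $\sigma=\max_i\sigma_i$ and $\Delta=\operatorname{diag}(\sigma_i^2)$. We use two compact sets of $n\times n$ matrices.

- $\mathcal K_{\rm S}$ consists of the positive semidefinite (PSD) matrices with the same diagonal as $\Delta$ and with zeros at distinct non-adjacent pairs.
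- $\mathcal K_{\rm F}$ consists of those members of $\mathcal K_{\rm S}$ that are sums of PSD matrices, each supported on a clique of $H$. Single vertices count as cliques.

Define
$$V_0=\sum_i\sigma_i^2,\qquad V_{\rm F}=\max_{\Sigma\in\mathcal K_{\rm F}}\mathbf 1^\top\Sigma\mathbf 1,\qquad V_{\rm S}=\max_{\Sigma\in\mathcal K_{\rm S}}\mathbf 1^\top\Sigma\mathbf 1 .$$

### B. Distributed optimization

Let $\Omega\subseteq\mathbb B$ be convex and compact. Put $f^t=\frac1n\sum_if_i^t$, and let $x^*(t)$ minimize $f^t$ over $\Omega$.

**Assumption 2.** The functions $f_i^t:\mathbb R^m\to\mathbb R$ are fixed in advance, convex and differentiable. On $2\mathbb B$, their gradients are bounded by $G$ and are $L$-Lipschitz. By enlarging $L$, we take $L\ge2G$.

Agent $i$ chooses $x_i(t)\in\Omega$ in round $t$. Its dynamic regret and the path length are
$$\mathcal R_i^d(T)=\sum_{t=1}^T\big(f^t(x_i(t))-f^t(x^*(t))\big),\qquad \Xi_T=\sum_{t<T}\|x^*(t+1)-x^*(t)\|.$$
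We also put $G_*=\max_t\|\nabla f^t(x^*(t))\|$. This is zero when the minimizers are interior.

The agent also chooses $\gamma\in(0,1]$ and a *probe* $M_i\in\mathbb R^{m\times m}$ of operator norm at most one, with rows $v_{i,l}^\top$. It observes the vector $g_i(t)$ with entries
$$g_{i,l}(t)=\frac{f_i^t(x_i(t)+\gamma v_{i,l})-f_i^t(x_i(t)-\gamma v_{i,l})}{2\gamma}+\xi_{i,l}(t).\tag{1}$$
As in [1], noise is added to the quotient. The index $l$ of the noise labels the measurement, whatever its direction.

Fix a divisor $k$ of $m$, called the *width*, and require all probes to be block diagonal with $k\times k$ blocks. Width $m$ is no restriction. Width $1$ means that the coordinates are probed in a fixed order. It includes the choice $M_i=r_i(t)I$ of [1].

Let $\mathcal F_t$ be the history before round $t$, and let $M=(M_1,\dots,M_n)$ be the current probes.

**Assumption 3.** The noises satisfy $\mathbb E[\xi_{i,l}^2\mid\mathcal F_t,M]\le\sigma_i^2$. Conditionally on $\mathcal F_t$, they obey one of two models.

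- **(F) Functional.** $\xi_i=F_i(\tau,(M_j)_{j\in\mathcal I_i})$, where the common seed $\tau$ is independent of $M$.
- **(S) Statistical.** For every $J\subseteq\mathcal V$, the law of $(\xi_i)_{i\in J}$ given $M$ depends only on the $M_j$ with $j\in\bigcup_{i\in J}\mathcal I_i$.

The means need not be zero, and the dependence on the past is arbitrary. Model (F) implies model (S). If $\mathcal I_i=\mathcal V\setminus\{i\}$ for all $i$, then (S) says only that the law of $\xi_i$ does not depend on $M_i$. This is the independence assumption of [1], in conditional vector form.

All results are stated in terms of
$$(V,W)=\begin{cases}\Big(V_{\rm F},\ mV_0+\dfrac mk\,(V_{\rm F}-V_0)\Big)&\text{under (F)},\\[2mm](V_{\rm S},\ mV_{\rm S})&\text{under (S)}.\end{cases}\tag{2}$$

The lower bounds apply to *centralized methods*. Such a method knows all model parameters, sees every past response, and may randomize the agents' decisions and probes jointly.

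### C. Algorithm design

A *shuffled probe* has independent, uniformly random signed permutation matrices as its $k\times k$ blocks. The agent still measures once along each axis, but with private signs and in a private order within each block.

Let $T\ge2$ and a budget $P\in[0,T]$ be given. Set $\gamma=1/T$, $\alpha=G+T^{1/3}$ and $R=\sqrt{1+P}$. Let $D$ be the least positive integer with
$$n\mathcal C\lambda^{D-1}\sqrt m\,\alpha R\le T^{-4}.$$
Thus $D=\mathcal O(\ln T)$. Divide the rounds into consecutive batches $I_1,I_2,\dots$ of length $D$, the last possibly shorter.

---

**Algorithm 1: distributed descent with shuffled probes**

**Initialization.** All agents set $z_{i,1}=z_{i,2}$ to the same point of $\Omega$.

**Iteration.** Agent $i$ does the following for each batch $s$.

- In each round $t\in I_s$, it plays $x_i(t)=z_{i,s}$, draws a fresh shuffled probe $M_i(t)$, and computes $\tilde g_i(t)=M_i(t)^\top\operatorname{clip}_\alpha(g_i(t))$.
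- During $I_{s+1}$, it starts from $y_i=\sum_{t\in I_s}\tilde g_i(t)$ and performs $y_i\leftarrow\sum_ja_{ij}(t)y_j$ once per round. Call the result $\hat h_{i,s}$.
- It then sets
$$z_{i,s+2}=\Pi_\Omega\Bigg(z_{i,s}-\frac{R\,\hat h_{i,s}}{\sqrt{1+\sum_{s'\le s}\|\hat h_{i,s'}\|^2}}\Bigg).$$

---

The algorithm does not use the sets $\mathcal I_i$, the noise levels, or the choice of noise model.

## III. Main results

The first theorem identifies the effective noise variance exactly.

**Theorem 1.** Fix $x_0\in\Omega$, a width and a noise model. Suppose that the objectives do not depend on $t$. Let $\mathcal E(T)$ be the minimax mean squared error of estimating $\nabla f(x_0)$ by a centralized method after $T$ rounds, under Assumptions 2 and 3. Then
$$\lim_{T\to\infty}T\,\mathcal E(T)=\frac W{n^2}.$$
Shuffled probes attain this limit.

**Theorem 2.** Let Assumptions 1–3 hold with $\Xi_T\le P$. For any $\delta\in(0,1)$, put $\Lambda=\ln(3/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $i$,
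$$\mathcal R_i^d(T)\le\frac{15}n\sqrt{W(1+P)T}+\frac6n\sqrt{VT\Lambda}+15G_*R\sqrt{DT}+C_0D\big(R^2+RT^{1/3}\Lambda\big),\tag{3}$$
where $C_0$ depends only on $m,G,L,\sigma$.

**Theorem 3.** Let $\Omega=\mathbb B$, $0<\delta\le1/32$ and
$$T\ge4\big(n+\sigma^2/G^2\big)\big(m^2(1+P)+\ln(1/\delta)\big).\tag{4}$$
For every centralized method and every agent $i$, there is an instance satisfying Assumptions 2 and 3, with $\Xi_T\le P$ and $G_*=0$, on which
$$\mathcal R_i^d(T)\ge\frac1n\max\Big\{\frac1{160}\sqrt{W(1+P)T},\ \frac18\sqrt{VT\ln(1/\delta)}\Big\}$$
with probability greater than $\delta$. The objectives are quadratic. Each agent's noise, viewed alone, is an i.i.d. Gaussian sequence.

**Corollary 1.** Consider instances with $\Omega=\mathbb B$, $G_*=0$ and $\Xi_T\le P$. Let $T\to\infty$ with $P=o(T/\ln^2T)$, $\delta\le1/32$ and $\ln(1/\delta)=o(T^{1/6}/\ln T)$, keeping the other parameters fixed. For large $T$, the best regret bound valid with probability $1-\delta$ is within absolute constant factors of
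$$\frac1n\sqrt{T\big(W(1+P)+V\ln(1/\delta)\big)}.$$

Indeed, the last term of (3) is $o(R\sqrt T)$ in this regime.

When all $\sigma_i$ equal $\sigma$, a single agent has effective variance $m\sigma^2$. We therefore call $m\sigma^2n^2/W$ the *speedup*.

**Corollary 2.** Let the noise levels be equal and $H$ be vertex-transitive. The speedup is
$$\frac{nk}{\omega(H)+k-1}\quad\text{under (F)},\qquad\qquad\vartheta(H)\quad\text{under (S)}.$$
For an arbitrary $H$, the first expression is a lower bound on the speedup under (F).

*Proof.* A PSD matrix $\Sigma^C$ supported on a clique $C$ satisfies $\mathbf 1^\top\Sigma^C\mathbf 1\le|C|\operatorname{tr}\Sigma^C$. Hence $V_{\rm F}\le n\sigma^2\omega(H)$. In the vertex-transitive case, averaging the all-ones matrix of a largest clique over automorphisms and rescaling gives equality.

By [18], $\vartheta(\bar H)$ is the maximum of $\mathbf 1^\top\Sigma\mathbf 1$ over trace-one PSD matrices vanishing on the non-edges of $H$. Also, $\vartheta(H)\vartheta(\bar H)=n$ for vertex-transitive $H$. Averaging over automorphisms equalizes the diagonal, so $V_{\rm S}=n^2\sigma^2/\vartheta(H)$. Now use (2). ∎

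**Remark 1.** Under (F), with complete interference and equal noise levels, width $1$ has speedup $1$ and width $m$ has speedup $nm/(n+m-1)$. In the regime of Corollary 1 with fixed $\delta$, every method using the probes of [1] therefore loses a factor of order $\sqrt{\min\{n,m\}}$ in regret. No kernel, clipping rule or step size avoids this loss. Higher smoothness does not help either, since quadratics satisfy the Hölder condition of [1] for every order.

The proofs rest on three lemmas. The first bounds the variance produced by shuffled probes.

**Lemma 1.** Let the $M_i$ be independent shuffled probes, and put $X_i=M_i^\top\xi_i$. Conditionally on $\mathcal F_t$, for every unit vector $u$,
$$\mathbb EX_i=0,\qquad\mathbb E\Big\langle u,\sum_iX_i\Big\rangle^2\le V,\qquad\mathbb E\Big\|\sum_iX_i\Big\|^2\le W.$$

*Proof.* In both models, $\xi_i$ is independent of $M_i$, and $\mathbb EM_i=0$. Thus $\mathbb EX_i=0$. The entries of $M_iu$ are uncorrelated and their variances sum to one, so $\mathbb E\langle u,X_i\rangle^2\le\sigma_i^2$.

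*Model (S).* If $i\ne j$ and $i\notin\mathcal I_j$, taking $J=\{i,j\}$ shows that $M_i$ is independent of $(\xi_i,\xi_j,M_j)$. Hence $\mathbb EX_iX_j^\top=0$. The covariance matrix of $(\langle u,X_i\rangle)_i$ therefore lies in $\mathcal K_{\rm S}$ once its diagonal is raised to that of $\Delta$. This proves the second claim. Summing over $u=e_1,\dots,e_m$ proves the third.

*Model (F).* For a fixed seed, use the Hoeffding decomposition [19]
$$X_i=\sum_{J\subseteq\mathcal V}X_i^J,\qquad X_i^J=\prod_{j\in J}(\mathrm{Id}-\mathbb E_j)\prod_{j\notin J}\mathbb E_j\;X_i,$$
where $\mathbb E_j$ integrates out $M_j$. Components with different $J$ are orthogonal.

If $i\in J\subseteq\mathcal I_i\cup\{i\}$, then $X_i^J=M_i^\top\xi_i^{J\setminus\{i\}}$. Otherwise $X_i^J=0$. For each $J$, the indices $i$ of the first kind form a clique of $H$. The covariance matrix of $(\langle u,X_i\rangle)_i$ is thus a sum of PSD matrices supported on cliques, which proves the second claim.

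For the third claim, restrict all vectors to one block. Take distinct $i,j$ in the clique associated with $J$, and fix the seed and all other probes. Write $X_i^J=O^\top p$ and $X_j^J=O'^\top q$, where $O,O'$ are the blocks of $M_i,M_j$. Here $p$ is a function of $M_j$ alone, and $q$ is a function of $M_i$ alone. Therefore
$$\mathbb E\langle O^\top p,O'^\top q\rangle=\sum_{a,b,c}\mathbb E[O_{ac}q_b]\;\mathbb E[O'_{bc}p_a].$$
The $k^2$ variables $\sqrt k\,O_{ac}$ are orthonormal. Bessel's inequality gives
$$\sum_{a,b,c}\big(\mathbb E[O_{ac}q_b]\big)^2\le\frac1k\,\mathbb E\|q\|^2,$$
and likewise for the other factor.

Put $w_{i,J}=(\mathbb E\|X_i^J\|^2)^{1/2}$, with the expectation taken over the seed and all probes. Applying Cauchy–Schwarz to the sum and then to the remaining variables yields
$$\mathbb E\langle X_i^J,X_j^J\rangle\le\frac1k\,w_{i,J}w_{j,J}.$$
So the block contributes at most
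$$\Big(1-\frac1k\Big)\sum_{i,J}w_{i,J}^2+\frac1k\sum_J\Big(\sum_iw_{i,J}\Big)^2.$$
Since $\sum_Jw_{i,J}^2\le k\sigma_i^2$, the first term is at most $(k-1)V_0$. The matrix $\frac1k\sum_Jw_{\cdot,J}w_{\cdot,J}^\top$ lies in $\mathcal K_{\rm F}$ once its diagonal is raised, so the second term is at most $V_{\rm F}$. Summing over the $m/k$ blocks gives $W$. ∎

The next lemma constructs a noise that attains these bounds for all orthogonal probes.

**Lemma 2.** Under (S), let $\Sigma\in\mathcal K_{\rm S}$ and $p_1=\dots=p_m=1$. Under (F), let $\Sigma\in\mathcal K_{\rm F}$, and let $p_l\ge0$ sum to one on each block. Let $Z=(Z_{i,l})$ be centered Gaussian, with independent slices $(Z_{i,l})_{i\in\mathcal V}$ of covariance
$$p_l\Sigma+(1-p_l)\Delta.$$
There is a noise obeying the model such that, for all orthogonal probes $U_1,\dots,U_n$ of width $k$, the array $(U_i^\top\xi_i)_i$ has the law of $Z$.

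*Proof.* Under (S), take $\xi_i=U_iZ_i$. These vectors are jointly Gaussian with cross-covariances $\Sigma_{ij}U_iU_j^\top$. The law of $(\xi_i)_{i\in J}$ involves $U_j$ only if $j$ has a neighbor in $J$, as required.

Under (F), treat the blocks independently. It suffices to handle one block with $p_1=1$. The general case follows by adding independent versions for the coordinates $l$, multiplied by $\sqrt{p_l}$.

Write $\Sigma=\sum_C\Sigma^C$ over cliques. The seed consists of tensors $\Phi_i^C\in(\mathbb R^k)^{\otimes C}$ for $i\in C$. Their entries are drawn so that the vectors
$$(\Phi_i^C[\iota])_{i\in C}\sim\mathcal N(0,\Sigma^C)$$
are independent over all $C$ and all multi-indices $\iota\in\{1,\dots,k\}^C$. Regard $\Phi_i^C$ as a multilinear form with one slot for each member of $C$. Define $\xi_i$ by
$$\langle\xi_i,y\rangle=\sum_{C\ni i}\Phi_i^C\big(y\text{ in slot }i,\ \ U_je_1\text{ in each slot }j\ne i\big).\tag{5}$$
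This is a function of the seed and the probes of the neighbors of $i$.

Fix the probes and put $\tilde\Phi_i^C((y_j)_j)=\Phi_i^C((U_jy_j)_j)$. All tensors of a clique undergo the same orthogonal transformation, so their joint law is unchanged. Taking $y=U_ie_l$ in (5) gives
$$[U_i^\top\xi_i]_l=\sum_{C\ni i}\tilde\Phi_i^C[\,l\text{ in slot }i,\ 1\text{ elsewhere}\,].$$
For $l=1$, all members of a clique read the same multi-index, so this slice has covariance $\Sigma$. For $l\ne1$, the multi-index determines $(i,l)$. These entries are therefore independent of each other and of the first slice, with variances $\sigma_i^2$. ∎

A method may also use non-orthogonal probes, such as $r_iI$ with $|r_i|<1$, or leave some agents silent. The last lemma shows that an arbitrarily small share of the noise power neutralizes this freedom. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^m$.

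**Lemma 3.** Let $(d,\nu^2)$ be either $(m,\,W/(mn^2))$ or $(1,\,V/n^2)$, and let $\kappa\in(0,1)$. There are numbers $\theta_i\in[0,\sigma_i]$ with average $\nu$, and laws $\mathsf P_a(\cdot\mid M)$ and $\mathsf Q_a(\cdot\mid M)$ for $a\in\mathbb R^d$, with the following properties for all probes of width $k$.

1. $\mathsf P_a$ is the law of $(\theta_iM_ia+\xi_i)_i$, for a noise satisfying Assumption 3 with $\xi_i\sim\mathcal N(0,\sigma_i^2I)$.
2. A sample of $\mathsf Q_a$ can be generated from $M$ and one sample of $\mathcal N(a,(1-\kappa)I_d)$, without knowing $a$.
3. For all $a,b\in\mathbb R^d$,
$$\mathrm{KL}(\mathsf Q_b\,\|\,\mathsf P_a)\le\frac{\|a-b\|^2}{2(1-\kappa)}+\frac{8n\|a\|^4}{\kappa^2}.\tag{6}$$

*Proof.* *The weights.* Let $\Sigma$ attain $V$. Changing the signs of row and column $i$ preserves feasibility, so $\sum_{j\ne i}\Sigma_{ij}\ge0$. Thus $\Sigma\mathbf 1$ has nonnegative entries.

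Take $Z$ from Lemma 2. Under (F), use $p_l=1/k$ in the first case, and any admissible $p$ with $p_1=1$ in the second. In all cases the first $d$ slices have a common covariance $\Gamma$, with $\mathbf 1^\top\Gamma\mathbf 1=n^2\nu^2$. Put $\theta=\Gamma\mathbf 1/(n\nu)$. Its entries are nonnegative and average to $\nu$. Cauchy–Schwarz gives $\Gamma\succeq\theta\theta^\top$, so $\theta_i\le\sigma_i$.

*The law $\mathsf Q_a$.* In a singular value decomposition of each block of $M_i$, replace the singular values by independent signs having those values as means. This defines a finitely supported law $\mu_i$ on orthogonal matrices of width $k$, with mean $M_i$. Let $\varphi_i$ be the density of $\mathcal N(0,\kappa\sigma_i^2I)$. Define $\mathsf Q_a$ as the law of
$$(U_iY_i+\eta_i')_i,\qquad Y_i=\theta_ia+\sqrt{1-\kappa}\,Z_i,\tag{7}$$
where $U_i\sim\mu_i$, $\eta_i'\sim\varphi_i$ and $Z$ are all independent.

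Given $y\sim\mathcal N(a,(1-\kappa)I_d)$, slice $l\le d$ of $Y$ can be generated as $y_l\theta$ plus independent Gaussian noise of covariance $(1-\kappa)(\Gamma-\theta\theta^\top)$. The other slices do not involve $a$. This proves property 2.

*The law $\mathsf P_a$.* Put
$$w_i(U)=\theta_i(U-M_i)a,\qquad\bar\varphi_i(y)=\sum_U\mu_i(U)\,\varphi_i(y-w_i(U)).$$
Independently for each $i$, first draw $\eta_i\sim\varphi_i$. Then choose $U_i=U$ with probability
$$\mu_i(U)\,\varphi_i(\eta_i-w_i(U))\big/\bar\varphi_i(\eta_i).$$
Apply Lemma 2 to these $U_i$ with fresh randomness, and write its output as $(U_iZ_i)_i$. By that lemma, $Z$ is independent of $(\eta,U)$. Set
$$\xi_i=\eta_i+\sqrt{1-\kappa}\,U_iZ_i.$$

Each $U_j$ is a function of $M_j$, $\eta_j$ and an auxiliary uniform variable. The last two are independent of $M$, so the noise inherits model (F) or (S) from Lemma 2. Given $(\eta,U)$, the vector $U_iZ_i$ has law $\mathcal N(0,\sigma_i^2I)$. Hence $\xi_i\sim\mathcal N(0,\sigma_i^2I)$, which proves property 1.

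*The divergence.* With $\eta_i'=\eta_i-w_i(U_i)$, we have
$$\theta_iM_ia+\xi_i=U_iY_i+\eta_i'.$$
This is the map in (7), and $Y$ is again independent of $(U,\eta')$. The only change is that $(U_i,\eta_i')$ now has density
$$\mu_i(U)\,\varphi_i(y)\cdot\frac{\varphi_i}{\bar\varphi_i}\big(y+w_i(U)\big).$$
Data processing therefore gives
$$\mathrm{KL}(\mathsf Q_b\,\|\,\mathsf P_a)\le\frac{\|a-b\|^2}{2(1-\kappa)}+\sum_i\mathrm{KL}(\bar\varphi_i\,\|\,\varphi_i).$$

Let $w,w'$ be independent copies of $w_i(U)$ under $\mu_i$. They have mean zero and norm at most $2\sigma_i\|a\|$. By Jensen's inequality, a Gaussian integral and Hoeffding's lemma,
$$\mathrm{KL}(\bar\varphi_i\,\|\,\varphi_i)\le\ln\int\frac{\bar\varphi_i^2}{\varphi_i}=\ln\mathbb E\exp\frac{\langle w,w'\rangle}{\kappa\sigma_i^2}\le\frac12\Big(\frac{4\|a\|^2}\kappa\Big)^2.$$
This proves (6). ∎

The bound (6) is uniform in $M$. By the chain rule, it adds over rounds for any adaptive method. We can now prove the theorems.

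**Proof of Theorem 1.** For the upper bound, use shuffled probes at $x_0$ with $\gamma=1/T$, and average $M_i^\top g_i$ over agents and rounds. The finite-difference error is at most $\sqrt mL/T$. By Lemma 1, the noise is an average of martingale differences, and its second moment is at most $W/(n^2T)$.

For the lower bound, use the first case of Lemma 3. Fix $r>0$ and take
$$f_i(x)=\theta_i\langle a,x\rangle,\qquad a\in[-r/\sqrt T,\,r/\sqrt T]^m.$$
These objectives satisfy Assumption 2 for large $T$, and $\nabla f=\nu a$. After projecting the estimate onto the set of possible gradients, its squared error is at most $4m\nu^2r^2/T$.

By (6) with $b=a$, the transcripts under $\mathsf Q_a$ and $\mathsf P_a$ have divergence at most $8nm^2r^4/(\kappa^2T)$. By Pinsker's inequality, replacing $\mathsf P_a$ by $\mathsf Q_a$ changes the risk by $o(1/T)$, uniformly in $a$.

Under $\mathsf Q_a$, the method can be simulated from $T$ independent samples of $\mathcal N(a,(1-\kappa)I)$. The van Trees inequality [20] bounds the Bayes risk of each coordinate below by the reciprocal of the sample information plus the prior information. The squared-cosine prior on our interval has information $\pi^2T/r^2$. Therefore
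$$\liminf_{T\to\infty}T\,\mathcal E(T)\ge\frac{m\nu^2}{(1-\kappa)^{-1}+\pi^2/r^2}.$$
Let $r\to\infty$ and $\kappa\to0$, and use $m\nu^2=W/n^2$. ∎

**Proof of Theorem 2.**

*Step 1: consensus.* Define
$$h_s=\frac1n\sum_i\sum_{t\in I_s}\tilde g_i(t),\qquad\rho_s=\Big(1+\sum_{s'\le s}\|h_{s'}\|^2\Big)^{1/2},\qquad z_{s+2}=\Pi_\Omega\Big(z_s-\frac{Rh_s}{\rho_s}\Big),$$
with the algorithm's initialization. Put $x(t)=z_s$ for $t\in I_s$. This point is $\mathcal F_t$-measurable.

Since $\|\tilde g_i(t)\|\le\sqrt m\,\alpha$, Assumption 1 and the choice of $D$ give $\|\hat h_{i,s}-h_s\|\le T^{-3}/R$. The map $v\mapsto v/\sqrt{1+\|v\|^2}$ is 1-Lipschitz. Applying it to the concatenation $(h_1,\dots,h_s)$ shows that corresponding steps differ by at most $T^{-5/2}$. Projection is nonexpansive, so $\|x_i(t)-x(t)\|\le1/T$. Thus
$$\mathcal R_i^d(T)\le\mathcal R+G,\qquad\mathcal R:=\sum_t\big(f^t(x(t))-f^t(x^*(t))\big).$$

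*Step 2: concentration.* Write
$$\frac1n\sum_i\tilde g_i(t)=\nabla f^t(x(t))+\zeta(t)+\varepsilon(t),\qquad\zeta(t)=\frac1n\sum_iM_i(t)^\top\operatorname{clip}_\alpha(\xi_i(t)).$$
The clipped noises still satisfy Assumption 3, so Lemma 1 applies to $n\zeta(t)$. Also $\|\zeta(t)\|\le\sqrt m\,\alpha$.

For $|y|\le G$, the number $\operatorname{clip}_\alpha(y+\xi)-y-\operatorname{clip}_\alpha(\xi)$ has magnitude at most $G$, and vanishes if $|\xi|\le T^{1/3}$. Hence
$$\|\varepsilon(t)\|\le\frac{2\sqrt mL}T+\frac Gn\,\#\{(i,l):|\xi_{i,l}(t)|>T^{1/3}\}.$$
The last term is at most $mG$, and its conditional mean is at most $mG\sigma^2T^{-2/3}$.

We use two standard bounds, each failing with probability at most $e^{-\Lambda}=\delta/3$.

- A sum of adapted variables in $[0,c]$ is at most twice the sum of their conditional means plus $c\Lambda$. This follows from $e^y\le1+2y$ on $[0,1]$ and Markov's inequality.
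- A sum of martingale differences bounded by $c$, with total conditional variance at most $v$, is at most $\sqrt{2v\Lambda}+c\Lambda$. This is Freedman's inequality [21].

Let $u_s$ be the minimizer at the first round of $I_s$, and put $u(t)=u_s$ on $I_s$. With probability at least $1-\delta$, all of the following hold:
$$E:=\sum_t\|\varepsilon(t)\|\le2\sqrt mL+2mG\sigma^2T^{1/3}+mG\Lambda,\tag{8}$$
$$\sum_s\Big\|\sum_{t\in I_s}\zeta(t)\Big\|^2\le\frac{2WT}{n^2}+mD^2\alpha^2\Lambda,\tag{9}$$
$$\sum_t\langle\zeta(t),u(t)-x(t)\rangle\le\frac{\sqrt{8VT\Lambda}}n+2\sqrt m\,\alpha\Lambda.\tag{10}$$

*Step 3: descent.* Let $\rho$ be the final value of $\rho_s$. Nonexpansiveness of the projection gives
$$\langle h_s,z_s-u_s\rangle\le\frac{\rho_s}{2R}\big(\|z_s-u_s\|^2-\|z_{s+2}-u_s\|^2\big)+\frac{R\|h_s\|^2}{2\rho_s}.$$
Squared distances in $\Omega$ are at most $4$, and replacing $u_s$ by $u_{s+2}$ changes one by at most $4\|u_{s+2}-u_s\|$. For each parity of $s$, the first terms therefore sum to at most $\rho(4+4P)/(2R)=2R\rho$. Since $\sum_s\|h_s\|^2/\rho_s\le2\rho$, we get
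$$\sum_s\langle h_s,z_s-u_s\rangle\le5R\rho.$$
Replacing $x^*(t)$ by $u(t)$ costs at most $GDP$. Convexity and (10) now give
$$\mathcal R\le5R\rho+\frac{\sqrt{8VT\Lambda}}n+2\sqrt m\,\alpha\Lambda+2E+GDP.\tag{11}$$

*Step 4: bounding $\rho$.* Fix $t$ and put
$$\phi(x)=f^t(x)-f^t(x^*(t))-\langle\nabla f^t(x^*(t)),x-x^*(t)\rangle\ge0.$$
For $x\in\Omega$, the point $x-\nabla\phi(x)/L$ lies in $2\mathbb B$, because $L\ge2G$. Smoothness then gives $\|\nabla\phi(x)\|^2\le2L\phi(x)$. By the optimality of $x^*(t)$,
$$\|\nabla f^t(x)\|^2\le4L\big(f^t(x)-f^t(x^*(t))\big)+2G_*^2.$$
The triangle inequality, Cauchy–Schwarz within batches, and (9) yield
$$\rho\le1+\sqrt{4LD\mathcal R}+G_*\sqrt{2DT}+\frac{\sqrt{2WT}}n+D\alpha\sqrt{m\Lambda}+E.$$
Insert this into (11), and use $5R\sqrt{4LD\mathcal R}\le\mathcal R/2+50LDR^2$. Rearranging and applying (8) proves (3). ∎

**Proof of Theorem 3.** Use Lemma 3 with $\kappa=1/2$, so that (6) reads
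$$\mathrm{KL}(\mathsf Q_b\,\|\,\mathsf P_a)\le\|a-b\|^2+32n\|a\|^4.$$
For a unit vector $u\in\mathbb R^d$ and $c>0$, take
$$f_j(x)=\frac{c\theta_j}2\|x-u\|^2,\qquad\text{so that}\qquad f(x)=\frac{c\nu}2\|x-u\|^2.$$
Then $G_*=0$. Assumption 2 holds if $3c\sigma\le G$, which (4) ensures for both choices of $c$ below. Central differences are exact for quadratics. After the known terms $c\theta_jM_jx_j(t)$ are subtracted, the responses have law $\mathsf P_{-cu}$.

*The path-length term.* Use the first case of Lemma 3. Put
$$K=\lfloor P/2\rfloor+1,\qquad N=\lfloor T/K\rfloor,\qquad c=\tfrac14\sqrt{m/N}.$$
By (4), $N\ge2nm^2$. In each of $K$ epochs of length $N$, draw $u$ independently and uniformly from $\{\pm1/\sqrt m\}^m$. Keep the last $u$ in any remaining rounds. Then $\Xi_T\le2(K-1)\le P$.

Condition on the earlier epochs, and let $u,u'$ differ only in coordinate $l$. Let $b$ be the midpoint of $-cu$ and $-cu'$. Over one epoch, the divergence of the transcript under $\mathsf Q_b$ from either actual transcript is at most
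$$N\Big(\frac{c^2}m+32nc^4\Big)=\frac1{16}+\frac{nm^2}{8N}\le\frac18.$$
By Pinsker's inequality and the triangle inequality, the two actual transcripts are within $1/2$ in total variation. So in every round of the epoch, $u_l[x_i(t)]_l\le0$ with probability at least $1/4$. Consequently,
$$X=\frac1{KN}\sum_{t\le KN}\|x_i(t)-x^*(t)\|^2$$
has mean at least $1/4$. Since $X\le4$, we obtain $\mathbb P[X>1/8]\ge1/31>\delta$. The same inequality holds for some fixed sequence of minimizers. On that event, using $KN\ge T/2$ and $K\ge(1+P)/3$,
$$\mathcal R_i^d(T)\ge\frac{c\nu KN}{16}=\frac{K\sqrt{WN}}{64n}\ge\frac{\sqrt{W(1+P)T}}{160n}.$$

*The confidence term.* Use the second case of Lemma 3. Put $\ell=\ln(1/\delta)$ and $c=\frac14\sqrt{\ell/T}$, and keep $u\in\{e_1,-e_1\}$ fixed in all rounds. The divergence of the transcript under $\mathsf Q_0$ from either actual transcript is at most
$$\frac\ell{16}+\frac{n\ell^2}{8T}\le\frac\ell8.$$
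For one of the two choices of $u$, the event $\mathcal A=\{\sum_t\langle u,x_i(t)\rangle\le0\}$ has probability at least $1/2$ under $\mathsf Q_0$. For that instance, data processing gives
$$\tfrac12\ln\frac1{\mathbb P[\mathcal A]}-\ln2\le\frac\ell8.$$
Thus $\mathbb P[\mathcal A]\ge\delta^{1/4}/4>\delta$. On $\mathcal A$ we have $\sum_t\|x_i(t)-u\|^2\ge T$, so the regret is at least $c\nu T/2=\sqrt{VT\ell}/(8n)$.

Choosing the construction with the larger bound completes the proof. ∎

## IV. An example

Consider five sensors with equal noise levels that track a target in $\mathbb R^3$. The following speedups are exact values from Corollary 2.

| Interference | (F), fixed order | (F), private order | (S), any width |
|---|---|---|---|
| One-way between every pair | $5$ | $5$ | $5$ |
| Two-way along a ring | $5/2$ | $15/4$ | $\sqrt5$ |
| Two-way between every pair | $1$ | $15/7$ | $1$ |

The mechanism is already visible for two mutually interfering sensors with orthogonal probes. Let $\Phi$ be an $m\times m$ standard Gaussian matrix. Construction (5) becomes
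$$\xi_1=\sigma\Phi M_2e_1,\qquad\xi_2=\sigma\Phi^\top M_1e_1.$$
Neither noise depends on its own sensor's probe. Yet $M_1^\top\xi_1$ and $M_2^\top\xi_2$ have the same first entry, so averaging does not reduce that error.

With a fixed order, the interference can do this in all $m$ coordinates at once. Lemma 1 shows that, with private orders, the total correlation is at most that of one coordinate.

## V. Conclusions

We have determined the exact effective variance of the oracle (1) for every interference digraph and every probe width, under two noise models. Non-zero means and one-way interference do not increase it, while mutual interference does. Under the functional model, a private measurement order reduces the excess variance by a factor of $m$, and this is optimal. Under the statistical model, no choice of directions reduces it.

The regret bounds match in the regime of Corollary 1. We do not claim that the term involving $G_*$ in (3) is necessary. The case of fewer than $m$ measurements per round is not treated.
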